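# Adjustment Criteria for Recovering Causal Effects from Imputed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal effects are commonly estimated by imputing missing values as if they were missing at random and then adjusting for covariates. We study when this gives the right answer although the data are missing not at random and the imputed distribution is wrong. We show that the large-sample output of imputation is generated by a modified causal graph. On this graph we state a polynomial-time criterion that covers any combination of imputation, deletion, selection bias and latent confounding. The criterion is always sufficient. It is also necessary when the imputed variables are causes of the outcome, provided that either the auxiliary variables are complete or the missingness indicators share an unobserved cause. We also prove that deciding whether a valid analysis exists is NP-complete, even for complete-case adjustment.

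## 1 Introduction

The usual remedy for confounding is the adjustment formula

$$P(y\mid do(\mathbf x))=\sum_{\mathbf z}P(y\mid \mathbf x,\mathbf z)P(\mathbf z).$$

When values are missing, the analyst must first decide what to do with the incomplete records. One option is to delete them. Saadati and Tian [13] gave a necessary and sufficient graphical criterion for adjustment after deletion, with or without selection bias.

The other standard option is multiple imputation or the EM algorithm. These methods are justified when data are missing at random (MAR) [12]. Recent work asks when they recover the whole distribution of the analysis variables [7, 10]. That question does not settle whether they recover a causal effect.

For example, suppose that a covariate $W$ affects its own missingness, so that its distribution is imputed incorrectly. If $W$ affects only the treatment, adjusting for the imputed $W$ does no harm. If $W$ affects only the outcome, the same step biases even a randomized trial. To tell such cases apart, we need to know what imputation estimates when it is wrong. The difficulty is that its limit is an implicit maximizer with no closed form.

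The contributions of this paper are:

- We describe the imputed distribution graphically. The variables that imputation may get wrong fall into clusters, and each cluster behaves as a new child of certain completely observed variables (Theorem 1).
- We give an adjustment criterion for analyses that impute some variables and delete on others. We prove it sufficient in general, and necessary for a broad class of analyses that includes ones with incomplete auxiliary variables (Theorem 2).
- We show that the criterion can be tested in polynomial time, but that deciding whether a valid analysis exists is NP-complete (Theorem 3). Unless P = NP, this contradicts the guarantees stated for the two search algorithms in [13].

## 2 Definitions and Related Work

**M-graphs.** An m-graph [8] is a directed acyclic graph $G$ with the following vertices:

- always observed variables $\mathbf V_o$, partially observed variables $\mathbf V_m$, and unobserved variables;
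- an indicator $R_A$ for each $A\in\mathbf V_m$, equal to 1 when $A$ is observed;
- optionally, a selection indicator $S$, equal to 1 when the unit is sampled.

We assume that indicators have no children. They may be dependent through unobserved causes, and $A\leftrightarrow B$ abbreviates an unobserved common parent. A *model* of $G$ assigns arbitrary finite state spaces, binary for indicators, and strictly positive conditional probability tables. Every vertex counts as its own ancestor.

We fix a nonempty set of treatments $\mathbf X$ and an outcome $Y$. A walk from $\mathbf X$ to $Y$ is *proper* if only its first vertex is in $\mathbf X$. It is *causal* if all its edges point forward. We assume that every treatment starts a proper causal path.

**Walks.** Walks may repeat vertices and edges. A walk is *open given* $\mathbf C$ if all its colliders are in $\mathbf C$ and none of its interior non-colliders is. Two sets are d-separated by $\mathbf C$ exactly when no such walk joins them. A *trek* is a walk without colliders. Its edges point away from one position, its *top*.

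**Adjustment.** The complete criterion for fully observed data is due to Shpitser, VanderWeele and Robins [14]. We use a formulation by walks, as in [4]. Correa, Tian and Bareinboim [1, 2] treated selection bias, and Saadati and Tian [13] treated deletion of incomplete records.

**Imputation.** The limit of an unrestricted MAR analysis solves Turnbull's self-consistency equations [16]. Gill, van der Laan and Robins [3] showed that on finite spaces this limit exists whether or not MAR holds.

Mathur et al. [7] show that, with complete auxiliary variables and barring perfect cancellations, the limit equals the target distribution exactly under MAR. Morikawa, Kano and Sugasawa [10] give an exact condition for the same event at the level of distributions.

Little and Zhang [5] proposed combining deletion with imputation, and Madley-Dowd et al. [6] give graphical guidance for doing so in regression. Thoemmes and Rose [15] showed that auxiliary variables can create bias. Particular families of m-graphs for causal effects are studied in [9, 17]. We know of no earlier necessary and sufficient graphical criterion for adjustment after imputation.

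## 3 Adjustment for Recovering Causal Effects from Imputed Data

**Definition 1 (Plan).** A *plan* $(\mathbf O,\mathbf M,\mathbf Z)$ consists of disjoint sets $\mathbf O\subseteq\mathbf V_o\cup\mathbf V_m$ and $\mathbf M\subseteq\mathbf V_m$, and covariates $\mathbf Z$ disjoint from $\mathbf X\cup\{Y\}$, such that $\mathbf X\cup\{Y\}\cup\mathbf Z\subseteq\mathbf O\cup\mathbf M$. The other members of $\mathbf O\cup\mathbf M$ are *auxiliary*.

The analyst deletes every record with a missing value in $\mathbf O$, imputes $\mathbf M$, and adjusts for $\mathbf Z$. Let $\mathbf K$ consist of $S$, if present, and the indicators of $\mathbf O\cap\mathbf V_m$. Retained units follow $P_K=P(\cdot\mid\mathbf K=1)$.

A *cell* is a value of $\mathbf O\cup\mathbf M$. A *record* $\omega$ gives the values of $\mathbf O$ and of the observed part of $\mathbf M$. We write $a\in\omega$ if the cell $a$ agrees with $\omega$, and $Q(\omega)=\sum_{a\in\omega}Q(a)$. Let $p(\omega)$ be the probability of the record under $P_K$.

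**Definition 2 (I-Adjustment Formula).** The *imputed distribution* is the distribution $Q$ on cells that maximizes $\sum_\omega p(\omega)\log Q(\omega)$. A plan is *valid* if, in every model of $G$,

$$P(y\mid do(\mathbf x))=\sum_{\mathbf z}Q(y\mid\mathbf x,\mathbf z)\,Q(\mathbf z)\qquad\text{for all }\mathbf x,y.\tag{1}$$

The distribution $Q$ is unique (Lemma 1). It is the common large-sample limit of EM, full-information maximum likelihood and multiple imputation with a saturated model.

### 3.1 What imputation estimates

Write $u\sim v$ if some walk between $u$ and $v$ is open given $\mathbf O\cup\mathbf K$. The endpoints may belong to $\mathbf O$.

**Definition 3 (Tainted Variables and Clusters).**

- A *block* is a connected component of $\sim$ on $\mathbf M$.
- For $A,B\in\mathbf M$, write $A\Rightarrow B$ if $R_A\sim B'$ for some $B'$ in the block of $B$.
- A *source* is a variable on a cycle of $\Rightarrow$, loops included. A variable is *tainted* if it is reachable from a source by $\Rightarrow$. Let $\mathbf T$ be the set of tainted variables; it is a union of blocks.
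- Join $A,B\in\mathbf T$ if $u\sim v$ for some $u\in\{A,R_A\}$ and $v\in\{B,R_B\}$. The resulting components are the *clusters*.
- The *boundary* $\partial C$ of a cluster $C$ is the set of $o\in\mathbf O$ such that $o\sim A$ or $o\sim R_A$ for some $A\in C$.

**Theorem 1 (Imputed Distribution).** In every model there are positive conditional distributions $Q_C$, one for each cluster, such that

$$Q(\mathbf O,\mathbf M)=P_K(\mathbf O,\mathbf M\setminus\mathbf T)\prod_C Q_C(C\mid\partial C).\tag{2}$$

Thus imputation replaces each cluster by a new child of its boundary.

### 3.2 The criterion

Call a cluster *visible* if it meets $\mathbf X\cup\mathbf Z$. The *imputation graph* $G^*$ is $G$ with a new vertex $\hat C$, whose parents are $\partial C$, for each visible cluster $C$. Put

$$\mathbf Z^*=(\mathbf Z\setminus\mathbf T)\cup\{\hat C: C\text{ visible}\}.$$

**Definition 4 (I-Adjustment Criterion).** A plan satisfies the criterion if:

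a) Neither $Y$ nor any treatment is tainted.

b) No ancestor of $\mathbf K$ has a directed path to $Y$ that avoids $\mathbf X$. In particular, $Y$ is not an ancestor of $\mathbf K$.

c) No member of $\mathbf Z$ lies on a proper causal path.

d) No proper non-causal walk from $\mathbf X$ to $Y$ in $G^*$ is open given $\mathbf Z^*\cup\mathbf K$.

**Definition 5 (Regular Plan).** A plan is *regular* if every tainted variable is an ancestor of $\{Y\}\cup\mathbf O\cup\mathbf K$, and at least one of the following holds:

- (H1) No auxiliary variable is a source.
- (H2) Some unobserved variable is a parent of $R_A$ for every $A\in\mathbf M$.

The ancestral condition holds whenever the imputed variables are the outcome and its direct or indirect causes. Condition (H1) holds whenever the auxiliary variables are complete in the retained records. Condition (H2) is the convention of the canonical diagrams in [9].

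**Theorem 2 (I-Adjustment).** Every plan that satisfies the i-adjustment criterion is valid. A regular plan is valid if and only if it satisfies the criterion.

Both theorems are proved in Appendix B. For $\mathbf M=\emptyset$, Theorem 2 gives the m- and ms-adjustment criteria of [13] in our setting. The bias is analytic in the model parameters. So when a regular plan fails the criterion, there are state spaces on which it is biased for almost every model.

**Example 1.** Let $X\to Y$, $X\leftarrow Z\to Y$ and $W\to R_W$. Impute $W$ and adjust for $\{Z,W\}$. The only cluster is $C=\{W\}$. If $W\to X$, then $\partial C=\{X,Z\}$ and the plan is valid. If instead $W\to Y$, then $X\to Y\to\hat C\leftarrow Y$ is open and the plan is invalid.

**Example 2.** Let $A_1\to O_1\to X\to Y\leftarrow O_2\leftarrow A_2$, with $A_i\to R_{A_i}$. Impute $A_1,A_2$ using the complete auxiliaries $O_1,O_2$, and adjust for $\{A_1,A_2\}$. There are two clusters, and the plan is valid. Adding only $R_{A_1}\leftrightarrow R_{A_2}$ merges them and opens $X\leftarrow O_1\to\hat C\leftarrow O_2\to Y$. The plan is then invalid.

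**Example 3.** Let $X\to Y$, $X\leftarrow Z_1\to Y\to R_{Z_1}$, $X\leftarrow Z_2\leftrightarrow Y$ and $Z_2\leftrightarrow R_{Z_2}$. Both covariates are needed. Deleting on $Z_1$ violates (b), and imputing $Z_2$ violates (d). Imputing $Z_1$ while deleting on $Z_2$ is valid.

The ancestral condition cannot simply be omitted. In $X\to Y\leftrightarrow Z\leftrightarrow R_Z$, imputing $Z$ and adjusting for it violates (d). Yet $Q=P(\cdot\mid R_Z=1)$ in this graph, and (1) holds.

## 4 Finding Valid Plans

Imputing an auxiliary variable is never needed for validity.

**Proposition 1.** A valid plan remains valid when its auxiliary variables are removed from $\mathbf M$.

Consequently, in every m-graph, a valid plan whose covariates are ancestors of $Y$ exists exactly when such a plan satisfies the criterion.

**Proposition 2.** The criterion can be tested in time $O(n(n+m))$ on a graph with $n$ vertices and $m$ edges.

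**Theorem 3 (Complexity of Finding a Plan).** Given $G$, $\mathbf X$ and $Y$, both of the following problems are NP-complete.

1. Is there an m-adjustment set, that is, a valid plan with $\mathbf M=\emptyset$ and no auxiliary variables?
2. Is there a valid plan whose covariates are ancestors of $Y$?

The proofs are in Appendix A.

Saadati and Tian [13] state that m-adjustment sets can be listed with polynomial delay and that a smallest one can be found in cubic time. Either statement would solve problem 1 in polynomial time. The gap is that their separator subroutines may choose a covariate without conditioning on its indicator, and two indicators together can open a path that neither opens alone. Their adjustment criteria are not affected.

## 5 Conclusion

For regular plans, the validity of adjustment after imputation and deletion is decided by a separation test in the imputation graph. A tainted covariate is harmless only if it is not needed to control confounding and its imputed version opens no new walk.

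For plans that are not regular, we have proved sufficiency only. We have not treated edges between indicators or parametric imputation models.

## Appendix A: Proofs in Section 4

**Proof of Proposition 1.** Take any model, and replace the indicators of the imputed auxiliaries by independent coins with success probability $\theta$. This changes neither the causal effect nor the records of the smaller plan.

Let $\ell_\theta$ and $\ell$ be the log-likelihoods of the original and the smaller plan. Let $Q'$ denote the marginal of $Q$ on the variables of the smaller plan. Then $\ell_\theta(Q)$ equals $(1-O(\theta))\ell(Q')$ plus nonpositive terms. For a fixed positive extension $Q^\circ$ of the maximizer of $\ell$, we have $\ell_\theta(Q^\circ)\to\max\ell$ as $\theta\to0$.

Hence the maximizers $Q_\theta$ satisfy $\ell(Q_\theta')\to\max\ell$. So $Q_\theta'$ converges to the unique maximizer of $\ell$, and (1) passes to the limit. ∎

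**Proof of Proposition 2.** The endpoints of all open walks from one vertex are found by a linear-time search over pairs (vertex, direction of arrival). Running this search from each $A$ and $R_A$ with $A\in\mathbf M$ gives everything in Definition 3. The graph $G^*$ has $O(m+n^2)$ edges, and (b)–(d) need a constant number of further searches. ∎

**Proof of Theorem 3.** Both problems are in NP by Theorem 2 and Propositions 1 and 2. For hardness we reduce from 3-SAT.

Start with $X\to Y$ and $X\leftarrow Z_0\leftrightarrow Y$, where $Y,Z_0\in\mathbf V_o$. For each clause $c$, add a chain $A_{c3}\to A_{c2}\to A_{c1}\to X$ of partially observed variables, one for each occurrence of a literal. Then add:

- $R_A\leftrightarrow X$ for each positive occurrence $A$;
- $R_B\leftrightarrow Z_0$ for each negative occurrence $B$;
- $R_A\leftrightarrow R_B$ for each complementary pair.

For problem 1, put $X\in\mathbf V_o$ and add $A_{c3}\to Y$ for every $c$. For problem 2, put $X\in\mathbf V_m$, and add $Y\to R_X$ and $A_{c3}\to R_X$ for every $c$.

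Suppose a plan of the required kind satisfies the criterion. Then $Z_0\in\mathbf Z$. The set $\mathbf O$ contains no complementary pair, since otherwise

$$X\leftrightarrow R_A\leftrightarrow R_B\leftrightarrow Z_0\leftrightarrow Y$$

would be open.

Moreover, $\mathbf O$ meets every chain. In problem 1 this holds because each chain lies on a back-door path. In problem 2, (b) forces $X\in\mathbf M$, and a chain disjoint from $\mathbf O$ would give $R_X\sim X$, violating (a). So the occurrences in $\mathbf O$ define a satisfying assignment.

Conversely, given a satisfying assignment, let $\mathbf D$ contain one true occurrence from each clause.

- For problem 1, take $\mathbf Z=\{Z_0\}\cup\mathbf D$.
- For problem 2, take $\mathbf Z=\{Z_0\}$, $\mathbf O=\{Y,Z_0\}\cup\mathbf D$ and $\mathbf M=\{X\}$. Then $Y$ and $\mathbf D$ separate $R_X$ from $X$, so nothing is tainted.

Condition (b) holds because the ancestors of $\mathbf K$ reach $Y$ only through $X$. Condition (c) is immediate. For (d), a proper walk that leaves $X$ through $Z_0$ or a chain is stopped by $\mathbf Z$ or by the collider $R_X\notin\mathbf K$. One that continues past $Y$ is stopped in the same way or at $Y$ itself. One that passes an indicator $R_A\in\mathbf K$ is stopped at the complementary indicators, which are not in $\mathbf K$. ∎

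## Appendix B: Proofs for Theorems 1 and 2

### B.1 Basic properties

**Lemma 1.** Let $p$ be nonnegative weights on records, positive on complete records. There is a unique positive solution $Q=Q[p]$ of

$$\sum_{\omega\ni a}\frac{p(\omega)}{Q(\omega)}=1\qquad\text{for every cell }a.\tag{3}$$

It has the following properties.

1. It is analytic in $p$ and has the same total mass as $p$. If $p$ is the record distribution, it is the imputed distribution.
2. $Q(\omega)\ge p(\omega)$ for every record.
3. It can be computed separately in each stratum of an always observed variable. For systems with disjoint sets of imputed variables, $Q[p\otimes p']=Q[p]\otimes Q[p']$.
4. Suppose $p$ has mass at most 1. Let $A\in\mathbf M$, and let $c$ be a value of all the other variables. Let $m(v,c)$ be the total weight of the records that contain the cell $(v,c)$ and in which $A$ is observed. Then $Q(v,c)\le m(v,c)/m(v',c)$ for all values $v,v'$ of $A$.

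*Proof.* Consider $\sum_\omega p(\omega)\log Q(\omega)-\sum_aQ(a)$ on positive vectors. Its Hessian is negative definite, and it tends to $-\infty$ at the boundary and at infinity. Its stationarity condition is (3). The implicit function theorem gives analyticity. Multiplying (3) by $Q(a)$ and summing gives the total mass. Properties 2 and 3 follow directly from (3).

For property 4, a record with $A$ missing contains both $(v,c)$ and $(v',c)$, or neither. So the remaining terms of (3) have the same sum at the two cells. That sum is at least $m(v',c)$ and at most $m(v,c)/Q(v,c)$. ∎

By continuity, a valid plan also satisfies (1) in models with zero entries, as long as all complete records have positive probability. In particular, we may set indicators identically to 1.

### B.2 Structure and sufficiency

**Proof of Theorem 1.** Untainted variables lie on no cycle of $\Rightarrow$ and receive no arc from $\mathbf T$. So if $\mathbf M\ne\mathbf T$, some untainted block $b$ receives no arc at all. Then $b$ is d-separated from $\mathbf M\setminus b$ and from all indicators of $\mathbf M$, given $\mathbf O\cup\mathbf K$.

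Let $Q'$ be the imputed distribution with $b$ removed from $\mathbf M$. Substitute $P_K(b\mid\mathbf O)\,Q'$ into (3). The factor for the observed part of $b$ cancels in every ratio. Summing over the indicators of $b$ then leaves equation (3) for $Q'$. Hence $Q=P_K(b\mid\mathbf O)\,Q'$. Removing $b$ does not change $\sim$, so by induction we may assume $\mathbf M=\mathbf T$.

Given $\partial C\cup\mathbf K$, a cluster $C$ and its indicators are d-separated from $\mathbf O\setminus\partial C$, the other clusters and their indicators. Indeed, an open walk cut at its first vertex in those sets would be open given $\mathbf O\cup\mathbf K$, contrary to Definition 3.

So, given $\mathbf O$, the record distribution is a product over clusters, and the factor of $C$ depends only on $\partial C$. Lemma 1(3) gives (2). ∎

**Proof of Theorem 2 (if).** By (a) and Theorem 1, the law of $(\mathbf X,Y,\mathbf Z)$ under $Q$ equals the law of $(\mathbf X,Y,\mathbf Z^*)$ given $\mathbf K=1$ in a model of $G^*$ that extends the given model. Represent this model by structural equations with independent errors [11], and let $Y_{\mathbf x}$ be the potential outcome.

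Let $\mathbf N$ be the set of vertices with a directed path to $Y$ that avoids $\mathbf X\cup\mathbf Z^*$. By (c), the parents of $\mathbf N$ in $\mathbf Z^*$ are not descendants of $\mathbf X$. So $Y_{\mathbf x}$ is a function of $\mathbf x$, $\mathbf Z^*$ and the errors of $\mathbf N$.

These errors are d-separated from $\mathbf X$ given $\mathbf Z^*\cup\mathbf K$. Otherwise a shortest open walk from $\mathbf X$ would end in $\cdots\leftarrow v\leftarrow\varepsilon_v$ for some $v\in\mathbf N$. Replacing its last edge by the directed path from $v$ to $Y$ would violate (d). Hence $Y_{\mathbf x}$ is independent of $\mathbf X$ given $\mathbf Z^*$ and $\mathbf K$, and the right side of (1) equals $P_K(Y_{\mathbf x}=y)$.

By (b), $Y_{\mathbf x}$ and $\mathbf K$ depend on disjoint sets of errors. So this probability equals $P(y\mid do(\mathbf x))$. ∎

### B.3 Controlling the imputed distribution

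For necessity we build models in which very rare records dictate the imputed value of a variable. Variables will be tuples of binary *components*. Different constructions, and different positions on a walk, use different components. A variable with no components is constant, and an indicator that is not mentioned equals 1. If several constructions use a vertex of $\mathbf K$, their probabilities that it equals 1 are multiplied.

**Circuits.** A *wire* is a walk, open given $\mathbf O\cup\mathbf K$, that starts at $R_A$ for some $A\in\mathbf M$. It ends either at some $B\in\mathbf M$, in which case we write $A\mapsto B$, or at a *port*, described below.

A *circuit* is a finite set of wires with a designated cycle of $\mapsto$, from which every variable whose indicator starts a wire is reachable. Its *variables* are the members of $\mathbf M$ on its wires.

**Bits and flags.** Fix a small $\eta>0$. Cut each wire at its colliders into treks, numbered $1,\dots,n$ from $R_A$. The top of trek $k$ draws a bit $e_k$ that is 1 with probability $\eta$. Every non-collider of that trek, other than an indicator or a port, holds a copy of $e_k$ as a component.

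The collider between treks $k$ and $k+1$ raises a *flag* if $e_k=1$ and $e_{k+1}=0$. In $\mathbf O$, a flag is a component equal to 1. In $\mathbf K$, it deletes the record.

**Ports.** A port has a binary *switch* $w$ and is of one of two kinds.

- *Visible port.* The wire ends at a vertex $o\in\mathbf O$ that holds $w$ as a component. If the last edge points into $o$, then $o$ raises a flag when $e_n=1$ and $w=0$. Otherwise the neighbor of $o$ on the wire draws $e_n$, with probability $\eta w$ of being 1. If that neighbor is a collider or an indicator, it draws the bit privately.
- *Hidden port.* The switch is an external input, and $e_n=1$ with probability $\eta w$. Either the wire has length zero and $R_A$ draws this bit privately, or the wire ends at an indicator outside the circuit. In the latter case, the copies on the last trek are generated successively from that end.

In both kinds, all bits of the wire can be 1 without a flag only if $w=1$.

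**Indicators.** For each variable $A$ of the circuit, let $g_A$ be the product of a private coin of probability $\eta$ and the first bits of all wires starting at $R_A$. Let $N$ be the total number of bits and coins.

Choose a *root* $I$ on the cycle. Set $R_A=1-g_A$ for $A\ne I$. Set $R_I=1$ if $g_I=1$ or if an extra coin of probability $\eta^{N+1/2}$ succeeds, and $R_I=0$ otherwise.

Finally, flip each component and each indicator used with probability $\eta^{N+2}$, so that all complete records are possible. Let $p_{\mathbf w}(\omega)$ be the probability of a retained record on these components, given the switches $\mathbf w$.

**Lemma 2.** As $\eta\to0$, $Q[p_{\mathbf w}]$ tends to a point mass at which all components outside $I$ are 0. The components of $I$ are all 1 if every switch is 1, and all 0 otherwise.

*Proof.* Let $c$ be the all-zero value outside $I$. With probability tending to 1, the record shows $c$ and only $I$ is missing. So $Q(c)\to1$ by Lemma 1(2).

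Ignore the flips, which change weights by $O(\eta^{N+2})$. Suppose that $g_I=1$ and that the record is retained and agrees with $c$. No flag is raised, so every wire from $R_I$ has all its bits equal to 1. If such a wire ends at $B\ne I$, then $B$ is nonzero and must be missing, so $g_B=1$.

Continuing in this way, all $N$ bits and coins are 1, every switch is 1, and $I=\mathbf 1$. Conversely, this event produces a record that agrees with $c$. It has probability $\eta^N$ when every switch is 1.

The extra coin contributes weight $(1-o(1))\eta^{N+1/2}$ to $I=\mathbf 0$, and $O(\eta^{N+3/2})$ to other values. By Lemma 1(4), every value $v$ of $I$ other than the claimed one has $Q(v,c)=O(\eta^{1/2})$. ∎

Under (H2), any variable can play the part of the root.

**Lemma 3.** Assume (H2). Take circuits with disjoint sets of variables, and let $J$ be any one of those variables. One can add extra components and change the indicator rules so that $Q[p_{\mathbf w}]$ tends to a point mass with the following properties. Its extra components do not depend on $\mathbf w$. Its original components are as in Lemma 2, with $J$ in place of $I$.

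*Proof.* Choose a *helper* on each designated cycle that does not contain $J$. Let $N$ count the bits and coins of all the circuits. For each helper, lay an extra copy of the wires of its cycle, with rate $\eta'=\eta^{N+1}$. Let $N'$ count the extra bits and coins, and put $\theta=(\eta')^{N'+1}$.

A new component of the common parent selects one of three rules for the variables of the circuits.

1. With probability $1-\theta-\theta\eta^{N+1/2}$, the variable $J$ is missing. The other indicators follow the extra wires, with the helpers as roots and no extra coin. Variables off those wires are observed.
2. With probability $\theta$, the original wires are used, with $R_J=g_J$ and $R_A=1-g_A$ for all $A\ne J$.
3. With probability $\theta\eta^{N+1/2}$, only $J$ is observed.

All flips now have probability $\theta\eta^{N+2}$.

By Lemma 1(2), all variables other than $J$ and the helpers are zero with $Q$-probability tending to 1.

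Consider a helper, and any values of $J$ and the other helpers. By the argument of Lemma 2, rule 1 gives weight of order at least $(\eta')^{N'}$ to the value with extra components 1 and original components 0. Every other value of the helper receives only an $O(\eta)$ fraction of that weight, even counting rules 2 and 3. By Lemma 1(4), $Q$ therefore concentrates on a single value $c$ outside $J$.

Now consider records that agree with $c$ and show $J$. Under rule 2, those that also show a helper have weight $O(\theta\eta')$. In the others, $g=1$ at $J$ and at every helper. As in Lemma 2, this forces all original bits, coins and switches to be 1, an event of weight $(1-o(1))\theta\eta^N$ when every switch is 1.

Rule 3 gives weight $(1-o(1))\theta\eta^{N+1/2}$ to $J=\mathbf 0$, and $O(\theta\eta^{N+3/2})$ to other values. Lemma 1(4) finishes the proof. ∎

The next lemma says that a visible cluster can act as a collider between any two vertices of its boundary.

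**Lemma 4.** Suppose the plan is regular and $Y\notin\mathbf T$. Let $C$ be a visible cluster and $o_1,o_2\in\partial C$, possibly equal. There is a construction with switches $w_1,w_2$ at $o_1,o_2$ that uses no imputed variable outside $C$, and a value $t$ of its components in $\mathbf X\cup\mathbf Z$, such that the $2\times2$ matrix

$$f(w_1,w_2)=Q[p_{w_1w_2}](t)$$

is nonsingular.

*Proof.* **Step 1: partition into circuits.** Since $Y\notin\mathbf T$, a directed path from a tainted variable to $Y$ meets $\mathbf O$. So every tainted $A$ is an ancestor of $\mathbf O\cup\mathbf K$. Hence

$$u\sim A\ \text{ and }\ A\sim v\quad\Longrightarrow\quad u\sim v\ \text{ by a walk through }A.\tag{4}$$

To see this, concatenate the two walks. If $A$ becomes a collider, insert a detour down to the first vertex of $\mathbf O\cup\mathbf K$ and back. Note also that all imputed variables on an open walk lie in one block.

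For each block $b\subseteq C$, choose $A_b\in C$ with an arc $\Rightarrow$ into $b$. By (4), there is a wire from $R_{A_b}$ to each member of $b$. Each connected component of the map $b\mapsto(\text{block of }A_b)$ has exactly one cycle. So these wires form circuits whose variables partition $C$.

Call two circuits *adjacent* if an open walk joins an indicator of one to an indicator of the other, and all imputed variables on the walk belong to one of the two, its *owner*.

Adjacency connects all the circuits. Indeed, in the relations that define $C$, property (4) lets us replace a variable of a block $b$ by $R_{A_b}$. It also lets us replace a walk through a block $b$ of a third circuit by two walks ending at $R_{A_b}$. In the same way, each $o\in\partial C$ ends a wire whose starting indicator and imputed variables belong to a single circuit.

**Step 2: single matrices.** Under (H2), attach ports at $o_1$ and $o_2$, and apply Lemma 3 with $J\in C\cap(\mathbf X\cup\mathbf Z)$. Let $t$ be the limiting value when a switch is 0. Then

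$$f\to\begin{pmatrix}1&1\\1&0\end{pmatrix},\tag{5}$$

which proves the lemma in this case.

Under (H1), every root is in $\mathbf X\cup\mathbf Z$. Take a chain of distinct adjacent circuits leading from that of $o_1$ to that of $o_2$. For each adjacency, give the owner a hidden port along the joining walk. Give the other circuit a hidden port of length zero at the indicator where that walk ends.

Every circuit of the chain now has two ports. By Lemma 2, its matrix satisfies (5). Fix $\eta$ so that all these matrices are nonsingular.

The two hidden switches $\beta,\beta'$ of an adjacency can be given any joint law within a model of $G$. After summing them out, the copies on the last trek form a Markov chain, which can equally be generated from the top of the trek. The private bit of the other indicator depends on this chain only through the copy held by its parent.

**Step 3: composition.** It remains to join two systems with nonsingular matrices into one. Let their weights be $p_{w,\beta}$ and $p'_{\beta',w'}$. For $\lambda\in[0,1]$ put

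$$p_{w,\lambda}=(1-\lambda)p_{w,0}+\lambda p_{w,1},\qquad f(w,\lambda)=Q[p_{w,\lambda}](t).$$

Define $p'_{\lambda',w'}$ and $f'(\lambda',w')$ likewise. Dots denote derivatives in $\lambda$ or $\lambda'$.

By nonsingularity, $f(1,\lambda)/f(0,\lambda)$ is not constant. So we can fix $\lambda\in(0,1)$ at which $h(w)=\dot f(w,\lambda)/f(w,\lambda)$ depends on $w$. Fix $\lambda'$ and define $h'(w')$ in the same way.

Give $(\beta,\beta')$ the product law with means $\lambda,\lambda'$, plus the perturbation $\delta(-1)^{\beta+\beta'}$. The joint weights are then $p\otimes p'+\delta\,\dot p\otimes\dot p'$. Differentiating (3) gives

$$\sum_{\omega\ni a}\frac{\dot p(\omega)}{Q(\omega)}=\sum_{\omega\ni a}\frac{p(\omega)\dot Q(\omega)}{Q(\omega)^2},$$

which determines $\dot Q$ uniquely. Both sides multiply under tensor products. So the joint solution is $Q\otimes Q'+\delta\,\dot Q\otimes\dot Q'+O(\delta^2)$.

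Its value $F(w,w')$ at $(t,t')$ therefore satisfies

$$\log\frac{F(1,1)F(0,0)}{F(1,0)F(0,1)}=\delta\,\big(h(1)-h(0)\big)\big(h'(1)-h'(0)\big)+O(\delta^2).$$

This is nonzero for small $\delta\neq0$. Induction along the chain finishes the proof. ∎

### B.4 From open walks to bias

We first show that conditional biases cannot always cancel in the average over $\mathbf z$.

**Lemma 5.** Let $k_0,k_1$ be positive functions of $(\mathbf x,\mathbf z)$. For $s>0$ and binary $w$, let $Q_s(w,\mathbf x,\mathbf z)\propto s^wk_w(\mathbf x,\mathbf z)$. Suppose that

$$\sum_{\mathbf z}Q_s(w=1\mid\mathbf x,\mathbf z)\,Q_s(\mathbf z)=\frac{s}{1+s}\qquad\text{for all }s\text{ and }\mathbf x.$$

Then $\sigma=k_1/k_0$ does not depend on $\mathbf x$.

*Proof.* Put $a_{\mathbf z}=\sum_{\mathbf x}k_0$ and $b_{\mathbf z}=\sum_{\mathbf x}k_1$. The hypothesis is the identity of rational functions

$$\sum_{\mathbf z}\frac{(a_{\mathbf z}+sb_{\mathbf z})\,\sigma(\mathbf x,\mathbf z)}{1+s\,\sigma(\mathbf x,\mathbf z)}=\frac{\sum_{\mathbf z}(a_{\mathbf z}+sb_{\mathbf z})}{1+s}.$$

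For $c\ne1$, the residue at $s=-1/c$ gives

$$\sum_{\mathbf z:\ \sigma(\mathbf x,\mathbf z)=c}(c\,a_{\mathbf z}-b_{\mathbf z})=0.$$

Suppose $\sigma(\cdot,\mathbf z)$ is nonconstant for some $\mathbf z$. Consider the largest and the smallest value of $\sigma$ over all such $\mathbf z$. At least one differs from 1. Call it $c$, and choose an $\mathbf x$ at which it is attained.

The ratio $b_{\mathbf z}/a_{\mathbf z}$ is an average of $\sigma(\cdot,\mathbf z)$ with positive weights. So in the last sum, the terms with constant $\sigma(\cdot,\mathbf z)$ vanish. The other terms, of which there is at least one, have the same strict sign. This is a contradiction. ∎

**Lemma 6.** Suppose the plan is regular and $Y\notin\mathbf T$. Suppose $G^*$ has a proper non-causal walk from $\mathbf X$ to $Y$ that is open given $\mathbf Z^*\cup\mathbf K$ and avoids $\mathbf Z\cap\mathbf T$. Then the plan is invalid.

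*Proof.* If some $\hat C$ occurs twice, delete the part of the walk between the two occurrences. So we may assume that each $\hat C$ occurs at most once. Cut the walk at its colliders into treks, and build the following *walk model*.

- The top of each trek draws a bit. It is copied along the non-colliders of the trek, with flip probability $1/4$ at each step.
- The bit $w$ of the last trek has odds $s$. The other bits are fair.
- A collider in $\mathbf Z$ receives a component that is 1 with probability $1/2$ if its two neighboring copies agree, and $1/4$ otherwise. A collider in $\mathbf K$ equals 1 with these probabilities.
- A collider $o_1\to\hat C\leftarrow o_2$ is replaced by the construction of Lemma 4, with the two neighboring copies as switches.

The switches are always observed. Substitution in (3) shows that $Q$ is proportional to the law of the walk components on retained records, times the factors $Q[p_{w_1w_2}]$ of the clusters. Including $w$ in this law, we obtain the form $s^wk_w(\mathbf x,\mathbf z)$.

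The copies leading from $w$ to $Y$ are not held by any member of $\mathbf X\cup\mathbf Z$. So the final copy at $Y$ arises from $w$ through the same invertible channel, both under $Q(\cdot\mid\mathbf x,\mathbf z)$ and under $do(\mathbf x)$. Validity would therefore give the hypothesis of Lemma 5.

Now set the component of each collider in $\mathbf Z$ to 1, and the components of each cluster construction to its value $t$. Let $u$ be the copy at the first vertex of the walk. As a matrix in $(u,w)$, the function $k_w$ is a product of nonsingular matrices along the walk. Hence $k_1/k_0$ depends on $u$, which is part of $\mathbf x$. This contradicts Lemma 5. ∎

### B.5 Necessity

**Proof of Theorem 2 (only if).** Let the plan be regular and valid.

**Conditions (b) and (c).** Set all indicators of $\mathbf M$ to 1, so that $Q=P_K$.

Suppose (b) fails at a vertex $v$. Draw a fair bit at $v$, and copy it with vanishing noise along the directed paths to $Y$ and to $\mathbf K$. Retain the unit when the copy reaching $\mathbf K$ is 1. Then $Q$ concentrates on the all-ones cell. At the corresponding $\mathbf x$, formula (1) gives the final copy at $Y$ a probability near 1 of being 1. The true probability is $1/2$.

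Suppose (c) fails. Copy a treatment bit noisily along the offending causal path. The right side of (1) then does not depend on $\mathbf x$, but the left side does.

So (b) and (c) hold.

**Case I: $Y\notin\mathbf T$.** We show that (a) and (d) hold.

Suppose a treatment lies in a cluster $C$. Its proper causal path meets $\mathbf O$, and the first such vertex $o$ is in $\partial C$. Inserting $o\to\hat C\leftarrow o$ gives a walk as in Lemma 6, a contradiction. So (a) holds.

Suppose a walk violates (d) and passes through some $Z\in\mathbf Z\cap C$, for a cluster $C$. From this position, move in each direction to the nearest endpoint or non-collider in $\mathbf O$.

This segment contains no new vertex of $G^*$, because the neighbors of such a vertex are endpoints or non-colliders in $\mathbf O$. None of its colliders or ends is in $\mathbf M$. For the first such vertex, counted from $Z$, would be in the block of $Z$ and hence tainted, which is excluded by (a) and the definition of $\mathbf Z^*$.

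So the segment is open given $\mathbf O\cup\mathbf K$, and its ends $o_1,o_2$ are in $\partial C$. Replace it by $o_1\to\hat C\leftarrow o_2$. Repeating this step gives a walk as in Lemma 6, again a contradiction. So (d) holds.

**Case II: $Y\in\mathbf T$.** We derive a contradiction.

Setting $R_Y\equiv1$ gives a valid plan $\pi'$ in which $Y$ is always observed and belongs to $\mathbf O$. Cutting open walks at $Y$ shows that this creates no new arcs $\Rightarrow$. So $\pi'$ is regular, and by Case I it satisfies the criterion.

*Case IIa: in $\pi'$, the outcome is in the boundary of a cluster $C$.*

If $C$ were visible, appending $Y\to\hat C\leftarrow Y$ to a proper causal path would violate (d). So all variables of $C$ are auxiliary. Since $C$ contains a source, (H2) holds.

By Step 1 of Lemma 4, $C$ has a circuit with a port at $Y$. Apply Lemma 2 to it, with a fair switch $w$ held by $Y$. Return to the original plan, keeping $\mathbf X$, $Y$ and $\mathbf Z$ observed. With probability $\varepsilon$, let the common parent select a different rule, under which $Y$ is missing and everything else is observed. Let $p'$ be the record distribution under that rule.

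Equation (3) says that $Q(a)=\sum_\omega p(\omega)Q(a\mid\omega)$. The variables $\mathbf X$ and $\mathbf Z$ are always observed. So the adjusted probability of $w=1$ at $\mathbf x=\mathbf 0$ is $(1-\varepsilon)\psi_0+\varepsilon D_\varepsilon$, where $\psi_0$ is its value at $\varepsilon=0$ and

$$D_\varepsilon=\sum_{\mathbf z}P_K(\mathbf z)\sum_\omega p'(\omega\mid\mathbf x=\mathbf 0,\mathbf z)\,Q_\varepsilon(w=1\mid\omega).$$

Validity gives $\psi_0=D_\varepsilon=1/2$, and so $D_0=1/2$ by continuity. But as $\eta\to0$, $p'$ concentrates on the all-zero record. For that record, $Q_0(w=1\mid\omega)\to0$ by Lemma 2. Hence $D_0\to0$, a contradiction.

*Case IIb: in $\pi'$, the outcome is in no boundary.*

Work in the original plan, and let $b$ be the block of $Y$. Each tainted variable either is an ancestor of $\mathbf O\cup\mathbf K$, and so satisfies (4), or has a directed path to $Y$ that avoids $\mathbf O$. This has two consequences.

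- If $u\sim B$ for some $B\in b$, then $u\sim Y$. This follows by induction on the distance from $B$ to $Y$ within the block.
- Every arc $A\Rightarrow B$ between tainted variables with $B\notin b$ is realized by a wire that avoids $b$. Such a wire survives in $\pi'$.

Some cycle of $\Rightarrow$ leads to $Y$. If it avoided $b$, these two facts would put $Y$ in a boundary in $\pi'$. So it meets $b$.

An arc into one member of $b$ is an arc into every member. We may therefore shorten the cycle so that it has exactly one vertex $L$ in $b$. Let $A$ be the predecessor of $L$, where $A=L$ is allowed. Then $R_A\sim Y$.

If $L=Y$, the cycle is a circuit without ports. Apply Lemma 2 with root $Y$. The adjusted probability of $Y=\mathbf 1$ at $\mathbf x=\mathbf 0$ tends to 1, while the true probability tends to 0. This is a contradiction.

So let $L\ne Y$. Take open walks $\gamma_1$ from $R_A$ to $Y$ and $\gamma_2$ from $Y$ to $L$, each containing $Y$ only once. Suppose $\gamma_1$ contained $L$, or both walks had an arrowhead at $Y$. Then the cycle would survive in $\pi'$, with $Y$ in the boundary of its cluster. So $\gamma_1$ avoids $L$, and $\gamma_1\gamma_2$ is a wire. We obtain a circuit with $Y$ among its variables.

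Under (H2), apply Lemma 3 with $J=Y$. At the limiting value of $\mathbf X$, the original components of $Y$ are all 1 with adjusted probability tending to 1 and true probability tending to 0. This is a contradiction.

Under (H1), we have $A\in\mathbf X\cup\mathbf Z$. Take $A$ as the root, and let $N$ count the bits and coins of the circuit. Lay a separate wire along $\gamma_1$, ending at $Y$ as at a visible port, with a switch $v$ held by $Y$. This wire does not enter $g_A$.

The imputed variables on $\gamma_1$ lie in $b\setminus\{L\}$. So they differ from $A$, and each is missing exactly when its private coin succeeds. Let $N'$ count the bits of the new wire and the imputed variables in its interior. Replace the rule for $R_A$ by the following: $R_A=1$ if either

- $g_A=1$ and a coin of probability $\eta^{N'+1/2}$ succeeds, or
- the first bit of the new wire is 1 and a coin of probability $\eta^N$ succeeds.

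Put $\rho=\eta^{N+N'}$, and use flip probability $\rho\eta^2$.

Generate $v$ from a walk model as in Lemma 6, in which $v$ is the component of a fictitious child $A'$ of $Y$. If $A\in\mathbf Z$, use a proper causal path followed by $Y\to A'\leftarrow Y$. If $A\in\mathbf X$, use the walk $A'\leftarrow Y$. By (c), the variable $A$ holds no walk component.

Fix a value of the variables other than $A$ in which all copies and flags on wires are 0. Consider the records that agree with it and show $A$.

- The first rule gives weight $\Theta(\rho\eta^{1/2})$ to $A=\mathbf 1$, as in Lemma 2.
- If the fixed value has $v=1$, the second rule gives weight $\Theta(\rho)$ to $A=\mathbf 0$ and $O(\rho\eta)$ to other values.
- If it has $v=0$, the second rule also requires $Y$ to be missing, and so gives total weight $O(\rho\eta)$.

By Lemma 1(4), in the limit $A=\mathbf 0$ when $v=1$, and $A=\mathbf 1$ when $v=0$. By Lemma 1(2), the other variables keep their true law in the limit.

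So for every $s$, the imputed distribution converges to the law of the walk model, with $A$ in the role of $A'$. Equation (1) passes to this limit. This contradicts Lemma 5, exactly as in the proof of Lemma 6.

Hence Case II cannot occur, and the plan satisfies the criterion. ∎
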